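\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\MR}{\Pi_{\rm MR}}
\newcommand{\dimH}{\dim_{\rm H}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{The Dimension Spectrum Of Truncation Errors In Constrained Risk-Sensitive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uday Kumar, Bhat, Kavitha and Hemachandra introduced an inner and an outer finite-horizon approximation for finite-state-action, discounted, constrained risk-sensitive Markov decision processes over Markovian randomized policies. We determine how the accuracy of these approximations can depend on the vector $b\in\R^N$ of bounds in $N$ infinite-horizon constraints. In every model with discount factor $\beta$, both errors at horizon $T$ are $O(\beta^T)$ for almost every strictly feasible $b$. The strictly feasible $b$ at which either error is at least $\beta^{(\alpha+o(1))T}$ along a subsequence form a set of Hausdorff dimension at most $N-1+\alpha$, for each $\alpha\in[0,1]$. The main contribution is a twelve-state model that attains this dimension for all $\alpha$ at once, in every open part of an open set of strictly feasible bounds. In that open set, the inner approximation also fails to converge at a dense set of bounds, and any prescribed rate of convergence fails at a residual set of bounds. In particular, Slater's condition cannot replace the local minimum condition under which the inner approximation is known to converge. Such a model exists for every discount factor, every nonzero risk factor, and every mix of two or more constraints that includes a risk-sensitive one. For all other mixes, both errors are $O(\beta^T)$ at every strictly feasible $b$.
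\end{abstract}

\section{Introduction}\label{sec_intro}

In a Markov decision process (MDP), a controller repeatedly observes the state of a finite system and picks an action, which determines an immediate cost and the law of the next state. A policy is \textbf{Markovian randomized} (MR) if the law of each action depends only on the current epoch and state. The \textbf{standard discounted} cost of a policy is the expectation of the discounted sum of immediate costs. Its \textbf{risk-sensitive} (RS) cost is the expectation of an exponential of that sum \cite{HM,Jaq}. A constrained risk-sensitive MDP (CRSMDP) asks for the least RS cost among policies that keep several other costs, of either type, below given bounds.

Without constraints, truncation of the horizon is well understood. An ultimately stationary optimal policy exists under the assumptions of \cite{Jaq}; see \cite{BPS} for recent work. Cutting off the costs after epoch $T$ causes a geometrically small error \cite{USTO}, and the exponent improves if the tail is replaced by a risk-neutral optimal policy \cite{HPG}. Constrained problems in which all costs are standard are convex, and Slater's condition, namely that some policy satisfies all constraints strictly, is the usual hypothesis for their approximation \cite{Altman}.

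Infinite-horizon CRSMDPs over MR policies were treated by Uday Kumar, Bhat, Kavitha and Hemachandra \cite{KBKH}. They truncate all costs at epoch $T$, and either tighten or relax the bounds by enough to cover the discarded tails. Methods for finite-horizon problems of this kind are studied in \cite{SK,KKBH}. The relaxed, or outer, approximation converges whenever the problem is feasible \cite[Thm.~3.4]{KBKH}. The tightened, or inner, approximation has the advantage of returning feasible policies. It converges provided that $0$ is not a local minimum value of the largest constraint violation \cite[Thm.~3.2]{KBKH}. (Numbering follows the arXiv version.) Neither theorem gives a rate. An example in \cite[App.~D]{KBKH} shows that the local minimum condition cannot simply be dropped, but that example has no strictly feasible policy. It leaves open whether Slater's condition would do, how often the local minimum condition can fail, and how fast the approximations converge when it holds.

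This paper answers these questions by fixing the model and varying the vector $b\in\R^N$ of bounds. The main contribution is a twelve-state model in which the exceptional bounds are as numerous as they can be. On an open set of bounds that all satisfy Slater's condition, its optimal value jumps across a dense family of hyperplanes. The inner approximation fails on each of these hyperplanes. Off the hyperplanes, every convergence exponent $\alpha\in[0,1]$ occurs for both approximations on a set of Hausdorff dimension exactly $N-1+\alpha$, where $\alpha=1$ corresponds to the rate $\beta^T$. We show that no model has larger exceptional sets. We also identify the mixes of constraints that allow this behaviour: there must be at least two constraints, and one of them must be RS. To our knowledge, no earlier example shows failure or slow convergence of these approximations at a strictly feasible bound.

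Several ingredients come from elsewhere. The bound $N-1+\alpha$ is the familiar bound on the singularities of a monotone function of $N$ variables. Buczolich and Seuret \cite{BS} proved it for continuous functions, and showed that Baire-typical ones attain it. Jaffard \cite{Jaf} showed how a dense set of jumps produces a linear spectrum of singularities, and our Cantor set follows the usual proof of Jarn\'{\i}k's theorem \cite{Fal}. Greedy expansions go back to R\'enyi \cite{Ren}, and digit expansions have been used in discounted multi-objective problems in \cite{CFW,BHO}. Our positive result for the remaining mixes adapts the mixing of state-action marginals of Derman and Strauch \cite{DS}. What is new is that the extreme spectrum is realized by the value function of one finite, time-homogeneous MDP in which randomization is allowed, and that it governs the errors of the two approximations.

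Section \ref{sec_model} sets up the problem, and Section \ref{sec_main} states the three main results. Section \ref{sec_proofs} constructs the model and derives the main results from a sequence of subsidiary results, which are proved in the appendices.

\section{Model Framework}\label{sec_model}

Fix finite sets $\mathcal{S}$ and $\mathcal{A}$ of states and actions, transition probabilities $p(s'|s,a)$, an initial state $x$, a discount factor $\beta\in(0,1)$ and a risk factor $\gamma\neq0$. An MR policy is a sequence $\pi=\{d_t\}_{t=0}^\infty$, where $d_t(a|s)$ is the probability of action $a$ in state $s$ at epoch $t$. The set $\MR$ of these policies carries the product topology. We write $X_t$ and $A_t$ for the state and action at epoch $t$, and $\Prob^\pi$ and $\E^\pi$ for probability and expectation under $\pi$ with $X_0=x$.

\begin{defn}\textbf{[Objective and constraint functions:]}
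Let $M,\hat M\geq0$ with $N:=M+\hat M\geq1$, and let $R,C_1,\ldots,C_N:\mathcal{S}\times\mathcal{A}\to\R$ be immediate costs. Define
\begin{align*}
f(\pi)&:=\E^\pi\Big[e^{\gamma\sum_{t\geq0}\beta^tR(X_t,A_t)}\Big],\\
g_i(\pi)&:=\E^\pi\Big[\textstyle\sum_{t\geq0}\beta^tC_i(X_t,A_t)\Big],&&1\leq i\leq M,\\
g_i(\pi)&:=\E^\pi\Big[e^{\gamma\sum_{t\geq0}\beta^tC_i(X_t,A_t)}\Big],&&M<i\leq N.
\end{align*}
The functions $f_T$ and $g_{i,T}$ are obtained by summing over $t<T$ only.
\end{defn}

The space $\MR$ is compact and metrizable, and all these functions are continuous on it \cite[Thms.~4.1, 4.4, 4.8]{KBKH}. Let $C>0$ be any common bound on the absolute values of the immediate costs. Put $K:=C/(1-\beta)$ and $K_T:=e^{|\gamma|K\beta^T}$ for $T\geq0$. Every RS cost lies in $[K_0^{-1},K_0]$, and convexity of the exponential gives
\begin{equation}\label{eq_KT}
1-K_T^{-1}\leq K_T-1\leq(K_0-1)\beta^T.
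\end{equation}
Inequalities between vectors are componentwise, $g:=(g_1,\ldots,g_N)$ and $\one:=(1,\ldots,1)$. Hausdorff dimension is denoted by $\dimH$.

\subsection{Problem Statement}

For $b\in\R^N$, let $\F(b):=\{\pi\in\MR:g(\pi)\leq b\}$. The CRSMDP with bounds $b$ is
\begin{equation}\tag{$P$}\label{eq_P}
V(b):=\min_{\pi\in\F(b)}f(\pi).
\end{equation}
If $\F(b)$ is empty, we set $V(b):=K_0$. Then $V$ is bounded and non-increasing on $\R^N$, and compactness makes it lower semicontinuous.

The approximations of \cite{KBKH} use the sets
\[
\F_T^\pm(b):=\big\{\pi:\ g_{i,T}(\pi)\leq b_i\pm K\beta^T\ (i\leq M),\quad g_{i,T}(\pi)\leq b_iK_T^{\pm1}\ (i>M)\big\}.
\]
The inner problem $(P_T^-)$ minimizes $f_T$ over $\F_T^-(b)$, and the outer problem $(P_T^+)$ minimizes $f_T$ over $\F_T^+(b)$.

Let $h_b(\pi):=\max_i\{g_i(\pi)-b_i\}$. A policy is \textbf{strictly feasible} if $h_b(\pi)<0$. The set $\B$ of bounds that admit such a policy is open, and we call its elements strictly feasible bounds. The hypothesis of \cite[Thm.~3.2]{KBKH} is that $\F(b)\neq\varnothing$ and that
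\begin{equation}\tag{LM}\label{eq_LM}
0\text{ is not a local minimum value of }h_b.
\end{equation}
These two conditions imply $b\in\B$. For $b\in\B$ and all large $T$, both sets $\F_T^\pm(b)$ are nonempty and compact, so both problems have solutions.

\begin{defn}\textbf{[Errors and convergence exponents:]}
For $b\in\B$ and large $T$, choose solutions $\eta_T^\pm(b)\in\MR$ of $(P_T^\pm)$, and define
\[
\Delta_T^\pm(b):=\big|f(\eta_T^\pm(b))-V(b)\big|,\qquad
\alpha^\pm(b):=\liminf_{T\to\infty}\frac{\log\Delta_T^\pm(b)}{T\log\beta}\in[0,\infty].
\]
\end{defn}

All results below hold however the solutions are chosen. The theorems of \cite{KBKH} imply that $\Delta_T^+(b)\to0$ for every $b\in\B$, and that $\Delta_T^-(b)\to0$ if \eqref{eq_LM} holds as well.

\section{Main results}\label{sec_main}

The first result limits the size of the exceptional sets in an arbitrary model. A Lipschitz hypersurface is the graph of a Lipschitz function over a hyperplane; for $N=1$ it is a point.

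\begin{thm}\label{thm_upper}\textbf{[Upper bounds for every model:]}
\begin{enumerate}[(i)]
\item The set of $b\in\R^N$ at which \eqref{eq_LM} fails is contained in a countable union of Lipschitz hypersurfaces.
\item For Lebesgue-almost every $b\in\B$, both errors satisfy $\Delta_T^\pm(b)=O(\beta^T)$.
\item For every $\alpha\in[0,1]$,
\[
\dimH\big\{b\in\B:\min\{\alpha^-(b),\alpha^+(b)\}\leq\alpha\big\}\leq N-1+\alpha.
\]
\end{enumerate}
\end{thm}

Our principal result is that a single model makes all three statements sharp. Recall that a subset of an open set is residual if it contains a countable intersection of dense open subsets.

\begin{thm}\label{thm_lower}\textbf{[A model that attains all the bounds:]}
Let $\beta\in(0,1)$, $\gamma\neq0$, $\hat M\geq1$ and $N=M+\hat M\geq2$. There exist a model with $12$ states and $\lfloor\beta^{-2}\rfloor+1$ actions, and a nonempty open set $\U\subseteq\B$, with the following properties.
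\begin{enumerate}[(i)]
\item There is a countable family of parallel hyperplanes whose union is dense in $\U$, such that for each $b\in\U$ in this union there is $\epsilon>0$ for which every strictly feasible policy $\pi$ satisfies $f(\pi)\geq V(b)+\epsilon$. At such $b$, condition \eqref{eq_LM} fails and $\Delta_T^-(b)\geq\epsilon$ for all large $T$.
\item For every $b\in\U$ and both signs, $\liminf_{T}\beta^{-T}\Delta_T^\pm(b)>0$.
\item For every positive sequence $\epsilon_T\to0$, there is a residual set of $b\in\U$ at which \eqref{eq_LM} holds and
\[
\limsup_{T\to\infty}\frac{\Delta_T^-(b)}{\epsilon_T}=\limsup_{T\to\infty}\frac{\Delta_T^+(b)}{\epsilon_T}=\infty.
\]
\item For every $\alpha\in[0,1]$ and every nonempty open set $\mathcal{O}\subseteq\U$,
\[
\dimH\big\{b\in\mathcal{O}:\eqref{eq_LM}\text{ holds and }\alpha^-(b)=\alpha^+(b)=\alpha\big\}=N-1+\alpha.
\]
\end{enumerate}
\end{thm}

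Statement (i) shows that Slater's condition cannot replace \eqref{eq_LM}, and that \eqref{eq_LM} can be destroyed by arbitrarily small changes of the bounds throughout an open set. The obstruction is not tied to the particular margins in $(P_T^-)$, since it affects any method that returns strictly feasible MR policies. Statement (iii) shows that no rate can be added to Theorems 3.2 and 3.4 of \cite{KBKH} under their hypotheses, even a rate that depends on the model and has a constant depending on $b$. Thus the rate is exactly $\beta^T$ at almost every point of $\U$, while it is arbitrarily slow at Baire-typical points.

The last result shows that the restrictions on $\hat M$ and $N$ in Theorem \ref{thm_lower} are necessary.

\begin{thm}\label{thm_tame}\textbf{[Constraint mixes without exceptional bounds:]}
If $\hat M=0$ or $N=1$, then $\Delta_T^\pm(b)=O(\beta^T)$ for every $b\in\B$, whether or not \eqref{eq_LM} holds.
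\end{thm}

\begin{rem}
Reference \cite{KBKH} also allows finite-horizon constraints, which are neither truncated nor perturbed. Theorem \ref{thm_upper} and its proof remain valid with such constraints, if they are counted in $N$. Theorem \ref{thm_lower} does not need them, and Theorem \ref{thm_tame} is claimed only without them.
\end{rem}

\begin{rem}
The restriction to MR policies, which is part of the problem posed in \cite{KBKH}, is essential. History-dependent randomized policies can be mixed at the outset. Over that class the value function is convex, and hence locally Lipschitz, on the set of strictly feasible bounds. Our results concern $(P_T^\pm)$ as problems over $\MR$, and not formulations in which the policy observes the accumulated costs.
\end{rem}

\section{Proofs of the Main Results}\label{sec_proofs}

All three proofs compare the errors with the variation of $V$ along the direction $\one$. For $r>0$, put
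\[
\omega(b,r):=V(b-r\one)-V(b+r\one)\geq0.
\]

\subsection{Proof Outline of Theorem \ref{thm_upper}}\label{ssec_upper}

Truncation acts like a change of order $\beta^T$ in the bounds, and a bounded monotone function cannot vary quickly at too many points. The next two lemmas make these statements precise. The third is a version of the classical fact that a function on a separable metric space has only countably many local minimum values. The proofs are in Appendix \ref{appA}.

\begin{lem}\label{lem_sandwich}
For every $b\in\B$ there is $c_b>0$ such that $\Delta_T^\pm(b)\leq\omega(b,c_b\beta^T)+c_b\beta^T$ for all large $T$.
\end{lem}

\begin{lem}\label{lem_monotone}
For almost every $b\in\R^N$, $\omega(b,r)=O(r)$ as $r\to0$. For $a\in(0,1)$, the set of $b$ such that $\omega(b,2^{-j})\geq2^{-aj}$ for infinitely many positive integers $j$ has Hausdorff dimension at most $N-1+a$.
\end{lem}

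\begin{lem}\label{lem_graphs}
There is a countable union $\mathcal{N}$ of Lipschitz hypersurfaces such that \eqref{eq_LM} holds for all $b\notin\mathcal{N}$.
\end{lem}

Note that $\mathcal{N}$ is a meagre Borel set of $\sigma$-finite $(N-1)$-dimensional Hausdorff measure.

\subsubsection{Proof of Theorem \ref{thm_upper}}

Statement (i) is Lemma \ref{lem_graphs}, and (ii) follows from Lemmas \ref{lem_sandwich} and \ref{lem_monotone}. Statement (iii) is trivial for $\alpha=1$. Let $\alpha<a'<a<1$, and suppose that one of the two exponents at $b$ is at most $\alpha$. By Lemma \ref{lem_sandwich},
\[
\omega(b,c_b\beta^T)\geq\beta^{a'T}-c_b\beta^T
\]
for infinitely many $T$. For each such $T$, choose $j$ with $2^{-j-1}<c_b\beta^T\leq2^{-j}$. Since $\omega(b,\cdot)$ is non-decreasing and $a'<a<1$, we get $\omega(b,2^{-j})\geq2^{-aj}$ once $T$ is large. Lemma \ref{lem_monotone} bounds the dimension of the set of these $b$ by $N-1+a$. Letting $a\downarrow\alpha$ completes the proof. \eop

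\subsection{Proof Outline of Theorem \ref{thm_lower}}\label{ssec_lower}

The model makes the controller solve an integer knapsack problem with infinitely many items. After a random delay $n$, the controller names a digit twice in succession, and the state does not record the first answer. A larger digit moves noise from the objective to an RS constraint. Two constraints carry opposite first-order costs, so that their sum responds only to noise and to disagreement between the two answers. An MR policy that randomizes the digit must sometimes disagree with itself, and this costs more than randomization gains.

The delay is arranged so that item $n$ has weight $n\delta_n$ and value $(n+1)\delta_n$. The slow decay of the ratio $1/n$ of surplus to weight produces jumps that are large enough for the dimension bound to be attained. The results stated in this subsection are proved in Appendix \ref{appB}.

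\subsubsection{Construction of the model}

Let $B:=\lfloor\beta^{-2}\rfloor+1\geq2$ and $q:=1/(B\beta^2)\in(0,1)$. The actions are $0,1,\ldots,B-1$. The twelve states are
\[
x,\ \mathsf{S},\ \mathsf{E},\ \mathsf{W}_1,\ \mathsf{W}_2,\ \mathsf{D}_1,\ \mathsf{D}_2,\ \mathsf{C}_+,\ \mathsf{C}_-,\ \mathsf{O}_+,\ \mathsf{O}_-,\ \partial.
\]
The transitions under action $a$ are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
State & Next state and its probability\\
\hline
$x$ & $\mathsf{S}$, $\mathsf{E}$, $\mathsf{W}_1$, each with $1/3$\\
$\mathsf{E}$ & $\mathsf{W}_2$ with $1-q$; \ $\partial$ with $q$\\
$\mathsf{W}_1$ & $\mathsf{W}_2$ with $1-q$; \ $\mathsf{W}_1$ with $q$\\
$\mathsf{W}_2$ & $\mathsf{D}_1$ with $1-q$; \ $\mathsf{W}_2$ with $q$\\
$\mathsf{D}_1$ & $\mathsf{D}_2$ with $1$\\
$\mathsf{D}_2$ & $\mathsf{C}_\pm$, each with $a/(2B)$; \ $\mathsf{O}_\pm$, each with $(B-a)/(2B)$\\
$\mathsf{S},\mathsf{C}_\pm,\mathsf{O}_\pm,\partial$ & $\partial$ with $1$\\
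\hline
\end{tabular}
\end{center}
Define three functions $\chi_0,\chi_1,\chi_N$ of the state and the action $a$ by the next table. They vanish at all other states.
\begin{center}
\begin{tabular}{c|cccccc}
 & $\mathsf{S}$ & $\mathsf{E}$ & $\mathsf{D}_1$ & $\mathsf{D}_2$ & $\mathsf{C}_\pm$ & $\mathsf{O}_\pm$\\
\hline
$\chi_0$ & $0$ & $\beta^{-1}\log2$ & $0$ & $0$ & $0$ & $\pm1$\\
$\chi_1$ & $-\beta^{-1}k_1\,1_{\{a\neq0\}}$ & $0$ & $-4\beta^2a$ & $4\beta a$ & $0$ & $0$\\
$\chi_N$ & $\beta^{-1}\log(3/2)\,1_{\{a\neq0\}}$ & $0$ & $4\beta^2a$ & $-4\beta a$ & $\pm1$ & $0$
\end{tabular}
\end{center}
Set $R:=\chi_0/\gamma$ and $C_N:=\chi_N/\gamma$, and note that constraint $N$ is RS. If $M\geq1$, so that constraint $1$ is standard, take $k_1:=1/2$ and $C_1:=\chi_1$. If $M=0$, take $k_1:=\log2$ and $C_1:=\chi_1/\gamma$. For $1<i<N$, set $C_i:=0$.

For $n\geq2$, define
\[
\rho_n:=\frac{(1-q)^2q^{n-2}}{3},\quad u_n:=\beta^{n+3},\quad\kappa_n:=\frac{\cosh u_n-1}{B},\quad\delta_n:=\rho_n\kappa_n,\quad w_n:=n\delta_n.
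\]
Let $Z:=Bw_2$. Write $o_i:=0$ for $i\leq M$ and $o_i:=1$ for $i>M$, and put
\begin{align*}
z(b)&:=(b_1-o_1)+(b_N-1),\\
\U&:=\big\{b:\ -\tfrac16<b_1-o_1<0,\quad0<z(b)<Z,\quad b_i>o_i\ (1<i<N)\big\}.
\end{align*}

\subsubsection{A knapsack problem with dense jumps}

\begin{lem}\label{lem_weights}
The sequence $B^n\delta_n$ is bounded above and below by positive constants. For all $n\geq2$, $B\delta_{n+1}\leq\delta_n$ and $w_n\leq Bw_{n+1}$.
\end{lem}

A digit sequence is a sequence $\xi=(\xi_n)_{n\geq2}$ with terms in $\{0,\ldots,B-1\}$. For $z\in[0,Z)$, define the non-decreasing function
\[
\Phi(z):=\sup\Big\{\sum_{n\geq2}\delta_n\xi_n:\ \xi\text{ is a digit sequence and }\sum_{n\geq2}w_n\xi_n\leq z\Big\}.
\]
Call $y\in(0,Z)$ an \textbf{$n$-jump} if $\Phi(y)-\Phi(y')\geq\delta_n/(n+1)$ for all $y'\in[0,y)$, and a \textbf{jump} if it is an $n$-jump for some $n\geq 2$.

\begin{lem}\label{lem_knapsack}
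\begin{enumerate}[(i)]
\item For every $z\in[0,Z)$, there is a digit sequence $\xi(z)$ with $\sum_nw_n\xi_n(z)=z$ and $\sum_n\delta_n\xi_n(z)=\Phi(z)$.
\item Every closed interval of length $w_n$ contained in $(0,Z)$ contains an $n$-jump.
\end{enumerate}
\end{lem}

The jumps are therefore dense in $(0,Z)$. They are countable because $\Phi$ is monotone.

\subsubsection{The optimal value and the errors}

The next proposition is the key step. It solves \eqref{eq_P} exactly, over all MR policies, for every $b\in\U$.

\begin{prop}\label{prop_value}
We have $\U\subseteq\B$, and there is a constant $f_*$ such that
\[
V(b)=f_*-z(b)-\Phi(z(b))\qquad\text{for all }b\in\U.
\]
\end{prop}

Let $c:=\min\{1,|\gamma|\}K$. For $z\in(0,Z)$ and large $T$, put
\[
\Phi_T^\pm(z):=|\Phi(z\pm c\beta^T)-\Phi(z)|.
\]
The process is eventually absorbed in the cost-free state $\partial$, so its actual tail costs are much smaller than the margins used in $(P_T^\pm)$. This gives a converse to Lemma \ref{lem_sandwich}.

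\begin{lem}\label{lem_errors}
For every $b\in\U$ and all large $T$, the policy $\eta_T^-(b)$ is strictly feasible, and
\[
\Delta_T^\pm(b)\geq\Phi_T^\pm(z(b))+\tfrac12c\beta^T.
\]
\end{lem}

\subsubsection{Points that lie close to jumps}

By Lemma \ref{lem_errors}, the inner error is large when a large jump lies just to the left of $z(b)$. The outer error is large when one lies just to the right. The last lemma supplies points at which both happen infinitely often.

\begin{lem}\label{lem_points}
\begin{enumerate}[(i)]
\item For every positive sequence $\epsilon_T\to0$, there is a residual set $G\subseteq(0,Z)$ such that $\limsup_T\Phi_T^\pm(z)/\epsilon_T=\infty$ for all $z\in G$ and both signs.
\item Let $\alpha\in(0,1)$, and let $I\subset(0,Z)$ be a compact interval of positive length. There is a Borel probability measure $\mu$ on $I$ with two properties. First, for each $a\in(0,\alpha)$, $\mu(J)\leq20|J|^a$ for all sufficiently short intervals $J$. Second, for every $z$ in the support of $\mu$ and both signs,
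\[
\liminf_{T\to\infty}\frac{\log\Phi_T^\pm(z)}{T\log\beta}\leq\alpha.
\]
\end{enumerate}
\end{lem}

\subsubsection{Proof of Theorem \ref{thm_lower}}

(i) Take the hyperplanes $\{b:z(b)=y\}$, where $y$ is a jump. Let $b\in\U$, and let $z(b)$ be an $n$-jump. A strictly feasible policy $\pi$ belongs to $\F(b-r\one)$ for all small $r>0$. Since $z(b-r\one)=z(b)-2r$, Proposition \ref{prop_value} gives
\[
f(\pi)\geq V(b-r\one)\geq V(b)+\delta_n/(n+1).
\]
By Lemma \ref{lem_errors}, this applies to $\eta_T^-(b)$ for large $T$. It also shows that an optimal policy satisfies $h_b=0$ and, by continuity of $f$, has a neighbourhood on which $h_b\geq0$. Thus \eqref{eq_LM} fails.

(ii) This is immediate from Lemma \ref{lem_errors}.

(iii) The map $z(\cdot)$ is continuous and open, so $\{b\in\U:z(b)\in G\}$ is residual in $\U$. It stays residual after the meagre set $\mathcal{N}$ is removed. Now apply Lemmas \ref{lem_errors} and \ref{lem_points}(i).

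(iv) The upper bound is Theorem \ref{thm_upper}(iii). For the lower bound, use the affine coordinates $(z(b),b_1,\ldots,b_{N-1})$. In these coordinates $\mathcal{O}$ contains a box $I\times Q$, with $I$ as in Lemma \ref{lem_points} and $Q$ a cube in $\R^{N-1}$.

For $\alpha=1$, statement (ii) and Theorem \ref{thm_upper}(i)--(ii) show that almost every point of $\mathcal{O}$ belongs to the set in question.

For $0<\alpha<1$, let $\nu$ be the product of $\mu$ with Lebesgue measure on $Q$. For each $a\in(0,\alpha)$, a set of small diameter $r$ has $\nu$-outer measure $O(r^{N-1+a})$. Hence every set of Hausdorff dimension less than $N-1+\alpha$ is $\nu$-null. In particular $\mathcal{N}$ is $\nu$-null. So is the set where $\min\{\alpha^-,\alpha^+\}<\alpha$, because Theorem \ref{thm_upper}(iii) shows it to be a countable union of sets of dimension less than $N-1+\alpha$. On the support of $\nu$, both exponents are at most $\alpha$ by Lemmas \ref{lem_errors} and \ref{lem_points}(ii). The set in question therefore contains $\nu$-almost every point, and its dimension cannot be less than $N-1+\alpha$.

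For $\alpha=0$, take $\epsilon_T=1/T$ in Lemma \ref{lem_points}(i). Both exponents vanish on each of the uncountably many disjoint slices $\{z\}\times Q$ with $z\in G\cap I$. The set $\mathcal{N}$ has $\sigma$-finite $(N-1)$-dimensional measure, so it meets only countably many slices in positive measure. Any other slice, with $\mathcal{N}$ removed, has dimension $N-1$. \eop

\subsection{Proof Outline of Theorem \ref{thm_tame}}\label{ssec_tame}

Under the hypothesis of Theorem \ref{thm_tame}, all constraints are linear in one and the same family of weighted state-action marginals. Mixing these marginals mixes the constraint values exactly. The objective is not linear in them, but it changes only in proportion to the mixing weight. The proof of this is in Appendix \ref{appC}.

\begin{lem}\label{lem_mix}
Suppose $\hat M=0$ or $N=1$, and let $L:=2K_0^3(K_0-1)/(1-\beta)$. For all $\pi,\pi^\circ\in\MR$ and $\lambda\in[0,1]$, there is $\pi^\lambda\in\MR$ with
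\[
g(\pi^\lambda)=(1-\lambda)g(\pi)+\lambda g(\pi^\circ)\qquad\text{and}\qquad|f(\pi^\lambda)-f(\pi)|\leq L\lambda.
\]
\end{lem}

\subsubsection{Proof of Theorem \ref{thm_tame}}

Given $b\in\B$, choose $\pi^\circ$ and $\sigma>0$ with $g(\pi^\circ)\leq b-\sigma\one$. Let $0<r\leq\sigma/2$, and let $\pi$ be optimal for the bounds $b+r\one$. Apply Lemma \ref{lem_mix} with $\lambda=2r/\sigma$. Then $g(\pi^\lambda)\leq b+(r-\lambda\sigma)\one=b-r\one$, so that $\omega(b,r)\leq2Lr/\sigma$. Lemma \ref{lem_sandwich} now gives $\Delta_T^\pm(b)\leq(1+2L/\sigma)c_b\beta^T$ for large $T$. \eop

\section{Conclusions}

For CRSMDPs over MR policies, the two finite-horizon approximations of \cite{KBKH} converge at the rate $\beta^T$ for almost every strictly feasible bound. If there is only one constraint, or if all constraints are standard, there are no exceptions. For every other mix of infinite-horizon constraints, one twelve-state model has a dense set of strictly feasible bounds at which the inner approximation fails. In the same model, each exponent $\alpha\in[0,1]$ occurs on a set of the largest possible dimension, $N-1+\alpha$. The model has an absorbing state and relies on an exact cancellation between two constraint costs. We do not know whether the same spectrum can occur in irreducible models, or can survive perturbation of the costs.

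\appendix

\section{Proofs for Results from Subsection \ref{ssec_upper}}\label{appA}

\textit{Proof of Lemma \ref{lem_sandwich}.}
Let $c_1:=\max\{K,\,K_0(K_0-1),\,\|b\|_\infty(K_0-1)\}$. Truncation changes a discounted sum by at most $K\beta^T$. Together with \eqref{eq_KT}, this shows that $|f-f_T|$ and all $|g_i-g_{i,T}|$ are at most $c_1\beta^T$ on $\MR$. The perturbed bounds defining $\F_T^\pm(b)$ differ from the $b_i$ by at most $c_1\beta^T$ as well. With $r:=2c_1\beta^T$, we obtain for both signs
\[
\F(b-r\one)\subseteq\F_T^\pm(b)\subseteq\F(b+r\one).
\]
For large $T$, the first set is nonempty. Let $\pi$ minimize $f$ on it, and write $\eta=\eta_T^\pm(b)$. Then
\[
V(b+r\one)\leq f(\eta)\leq f_T(\eta)+c_1\beta^T\leq f_T(\pi)+c_1\beta^T\leq V(b-r\one)+r.
\]
Since $V(b)$ lies between $V(b+r\one)$ and $V(b-r\one)$, the lemma holds with $c_b=2c_1$. \eop

\textit{Proof of Lemma \ref{lem_monotone}.}
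By monotonicity in $r$, the set where $\omega(b,r)$ is not $O(r)$ equals $\{b:\limsup_j2^j\omega(b,2^{-j})=\infty\}$. This is a Borel set because $V$ is lower semicontinuous. On each line parallel to $\one$, the function $V$ is monotone, and hence differentiable almost everywhere. Fubini's theorem gives the first assertion.

For the second assertion, it suffices to consider $b$ in a bounded set. Let $r=2^{-j}$. The points $y$ of the grid $r\mathbb{Z}^N$ within sup-distance $1$ of that set lie on $O(r^{1-N})$ lines parallel to $\one$. On each line, the sum of $\omega(y,2r)$ over the grid points telescopes and is at most $4K_0$. So only $O(r^{1-N-a})$ of these points satisfy $\omega(y,2r)\geq r^a$.

If $\omega(b,r)\geq r^a$ and $y$ is a grid point with $\|y-b\|_\infty\leq r$, then monotonicity gives $\omega(y,2r)\geq\omega(b,r)\geq r^a$. Thus the points $b$ with $\omega(b,2^{-j})\geq2^{-aj}$ are covered by $O(2^{j(N-1+a)})$ cubes of side $2^{1-j}$. For $s>N-1+a$, the series $\sum_j2^{j(N-1+a)}2^{-js}$ converges. Hence the points that are covered for infinitely many $j$ form a set of $s$-dimensional Hausdorff measure zero. \eop

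\textit{Proof of Lemma \ref{lem_graphs}.}
Let $O_1,O_2,\ldots$ be a base of nonempty open sets for $\MR$, and put $\varphi_k(b):=\inf_{\pi\in O_k}h_b(\pi)$. Each $\varphi_k$ is $1$-Lipschitz in the sup norm, and $\varphi_k(b+r\one)=\varphi_k(b)-r$. Its zero set is therefore the Lipschitz graph $\{y+\varphi_k(y)\one:y\perp\one\}$. If \eqref{eq_LM} fails at $b$, some $O_k$ contains a policy with $h_b=0$ and no policy with $h_b<0$. Then $\varphi_k(b)=0$. Take $\mathcal{N}$ to be the union of the zero sets. \eop

\section{Proofs for Results from Subsection \ref{ssec_lower}}\label{appB}

\textit{Proof of Lemma \ref{lem_weights}.}
Let $H(v):=\sum_{k\geq0}v^k/(2k+2)!$, so that $\cosh u-1=u^2H(u^2)$. On $[0,1]$, the function $H$ is increasing, with $1/2\leq H\leq\cosh1-1<2/3$. Since $q\beta^2=1/B$, we have
\[
\delta_n=DB^{-n}H(u_n^2)
\]
for a constant $D>0$. This proves the first assertion and the inequality $B\delta_{n+1}\leq\delta_n$.

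The coefficient of $v^k$ in $H'$ is that in $H$ multiplied by $(k+1)/((2k+3)(2k+4))\leq1/12$. Thus $H'\leq H/12$. Also $(n+4)\beta^{2(n+3)}\leq\sum_{k=0}^{n+3}\beta^{2k}\leq1/(1-\beta^2)$. Therefore
\[
\log\frac{H(u_n^2)}{H(u_{n+1}^2)}\leq\frac{\beta^{2(n+3)}(1-\beta^2)}{12}\leq\frac1{12(n+4)}\leq\frac1{n+1}\leq\log\frac{n+1}{n}.
\]
This is equivalent to $w_n\leq Bw_{n+1}$. \eop

\textit{Proof of Lemma \ref{lem_knapsack}.}
(i) Define greedy digits and remainders by $z_1:=z$ and
\[
\xi_n(z):=\lfloor z_{n-1}/w_n\rfloor,\qquad z_n:=z_{n-1}-w_n\xi_n(z)\in[0,w_n),\qquad n\geq2.
\]
We have $z_1<Bw_2$, and $z_n<w_n\leq Bw_{n+1}$ for $n\geq2$. Hence $\xi(z)$ is a digit sequence. Since $w_n\to0$, we get $\sum_nw_n\xi_n(z)=z$.

Let $\xi'\neq\xi(z)$ be a digit sequence with $\sum_nw_n\xi_n'\leq z$, and let $j$ be the first index at which the two differ. The greedy rule forces $\xi_j'<\xi_j(z)$. By Lemma \ref{lem_weights},
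\[
\sum_{k>j}\delta_k\xi_k'\leq(B-1)\delta_j\sum_{i\geq1}B^{-i}=\delta_j.
\]
Hence $\sum_n\delta_n\xi'_n\leq\sum_n\delta_n\xi_n(z)$, and $\xi(z)$ attains $\Phi(z)$.

(ii) Let $z$ be the right endpoint of the interval, and put $y:=z-z_n=\sum_{k\leq n}w_k\xi_k(z)$. Then $y$ lies in the interval, and its greedy digits are $\xi_2(z),\ldots,\xi_n(z),0,0,\ldots$.

Let $0\leq y'<y$, and let $j$ be the first index at which $\xi(y')$ and $\xi(y)$ differ. As in (i), $\xi_j(y')<\xi_j(y)$, and so $j\leq n$. The $j$th remainder of $y'$ is less than $w_j$, which gives
\[
\sum_{k>j}\delta_k\xi_k(y')=\sum_{k>j}\frac{w_k\xi_k(y')}{k}\leq\frac{w_j}{j+1}=\frac{j\delta_j}{j+1}.
\]
Consequently
\[
\Phi(y)-\Phi(y')\geq\delta_j-\frac{j\delta_j}{j+1}=\frac{\delta_j}{j+1}\geq\frac{\delta_n}{n+1}.
\]
Thus $y$ is an $n$-jump. \eop

\textit{Proof of Proposition \ref{prop_value}.}
We first evaluate an arbitrary policy $\pi=\{d_t\}\in\MR$. For $n\geq2$, consider the event $X_{n+1}=\mathsf{D}_1$. These events are disjoint. One state path realizes the $n$th event through $\mathsf{E}$. Another $n-1$ paths realize it through $\mathsf{W}_1$, according to the last epoch spent there. Each of these $n$ paths has probability $\rho_n$ under every policy.

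Given any such path, the actions $a:=A_{n+1}$ and $a':=A_{n+2}$ are independent, with laws $d_{n+1}(\cdot|\mathsf{D}_1)$ and $d_{n+2}(\cdot|\mathsf{D}_2)$. This is where the Markov property of the policy is used. Write $\E_n$ and $\Prob_n$ for expectation and probability under their joint law, and put
\[
Y_n:=4u_n(a-a'),\qquad\bar a_n:=\E_n[a'],\qquad\theta_n:=\Prob_n(a\neq a'),\qquad\lambda:=1-d_1(0|\mathsf{S}).
\]
The visits to $\mathsf{D}_1$ and $\mathsf{D}_2$ contribute $Y_n$ to the discounted sum of $\chi_N$, and $-Y_n$ to that of $\chi_1$. Given $a'$, the state at epoch $n+3$ multiplies the exponential in $g_N$ by $1+a'\kappa_n$ on average, and the exponential in $f$ by $1+(B-a')\kappa_n$. A visit to $\mathsf{E}$ multiplies the latter by $2$, so the $n$ paths have total weight $(n+1)\rho_n$ in $f$. It follows that
\begin{align}
f(\pi)&=f_*-\sum_{n\geq2}(w_n+\delta_n)\bar a_n,\qquad f_*:=\frac43+B\sum_{n\geq2}(n+1)\delta_n,\label{eq_f}\\
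g_1(\pi)-o_1&=-\frac\lambda6+\sum_{n\geq2}n\rho_n\,\E_n[\phi(Y_n)],\label{eq_g1}\\
g_N(\pi)-1&=\frac\lambda6+\sum_{n\geq2}n\rho_n\,\E_n\big[e^{Y_n}(1+a'\kappa_n)-1\big].\label{eq_gN}
\end{align}
Here $\phi(y)=-y$ if $M\geq1$, and $\phi(y)=e^{-y}-1$ if $M=0$. In both cases $\phi(0)=0$ and $\phi(y)\geq-y$. For $1<i<N$, we have $g_i(\pi)=o_i$.

\emph{Upper bound.} Let $b\in\U$ and $z=z(b)$. Choose $\lambda=6(o_1-b_1)\in(0,1)$. For each $n$, play $\xi_n(z)$ both in $\mathsf{D}_1$ at epoch $n+1$ and in $\mathsf{D}_2$ at epoch $n+2$. Then $Y_n=0$ for all $n$. By \eqref{eq_f}--\eqref{eq_gN} and Lemma \ref{lem_knapsack}(i), this policy has
\[
g_1=b_1,\qquad g_N=b_N,\qquad f=f_*-z-\Phi(z).
\]
Thus $\F(b)\neq\varnothing$ and $V(b)\leq f_*-z-\Phi(z)$. Since $\U$ is open, it also follows that $\U\subseteq\B$.

\emph{Lower bound.} Let $\pi\in\F(b)$, and write $\psi(y):=e^y-1-y$. Adding \eqref{eq_g1} and \eqref{eq_gN} gives
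\begin{equation}\label{eq_sum}
z\geq\sum_{n\geq2}n\rho_n\,\E_n\big[\psi(Y_n)+e^{Y_n}a'\kappa_n\big].
\end{equation}
If $a=a'$, the expression in brackets equals $a'\kappa_n$. If $a\neq a'$, then $|Y_n|\geq4u_n$. Now $\psi(y)\geq\psi(-|y|)$, and the function $u\mapsto\psi(-u)$ is increasing and convex on $[0,\infty)$ and vanishes at $0$. For $0\leq u\leq1$, we also have $\psi(-u)\geq u^2/2-u^3/6\geq u^2/3$ and $\cosh u-1\leq2u^2/3$. Hence, when $a\neq a'$,
\[
\psi(Y_n)\geq4\psi(-u_n)\geq\tfrac43u_n^2\geq2(\cosh u_n-1)=2B\kappa_n\geq(a'+B)\kappa_n.
\]
Substituting in \eqref{eq_sum}, we obtain
\begin{equation}\label{eq_budget}
z\geq\sum_{n\geq2}w_n(\bar a_n+B\theta_n).
\end{equation}

Let $\xi_n$ be a most probable value of $a'$ under $\Prob_n$. By independence, $\Prob_n(a=a')\leq\Prob_n(a'=\xi_n)$. Thus $\Prob_n(a'\neq\xi_n)\leq\theta_n$, and $|\bar a_n-\xi_n|\leq B\theta_n$. Inequality \eqref{eq_budget} now gives $\sum_nw_n\xi_n\leq z$, so that $\sum_n\delta_n\xi_n\leq\Phi(z)$. Using $\delta_n\leq w_n$ and \eqref{eq_budget} once more,
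\[
\sum_n(w_n+\delta_n)\bar a_n\leq\sum_nw_n(\bar a_n+B\theta_n)+\sum_n\delta_n\xi_n\leq z+\Phi(z).
\]
By \eqref{eq_f}, $f(\pi)\geq f_*-z-\Phi(z)$. \eop

\textit{Proof of Lemma \ref{lem_errors}.}
The time of absorption in $\partial$ is almost surely finite, and its law does not depend on the policy. No cost is incurred from epoch $T$ onwards if $X_T=\partial$. Together with \eqref{eq_KT}, this shows that $|f-f_T|$ and all $|g_i-g_{i,T}|$ are $O(\beta^T\Prob^\pi(X_T\neq\partial))=o(\beta^T)$, uniformly in $\pi$.

For $b\in\U$, every RS bound satisfies $b_i>5/6$. Since $K_T-1\geq1-K_T^{-1}\geq|\gamma|K\beta^T/K_T$ and $K_T\to1$, each bound is moved in $\F_T^\pm(b)$ by at least $\frac23c\beta^T$ when $T$ is large. With $r:=\frac12c\beta^T$, it follows that for large $T$,
\[
\F_T^-(b)\subseteq\F(b-r\one),\qquad\F(b+r\one)\subseteq\F_T^+(b),\qquad b\pm r\one\in\U.
\]
The first inclusion shows that $\eta_T^-(b)$ is strictly feasible and that $f(\eta_T^-(b))\geq V(b-r\one)$. The second shows that $f(\eta_T^+(b))\leq V(b+r\one)+o(\beta^T)$. Finally, $z(b\pm r\one)=z(b)\pm c\beta^T$, so Proposition \ref{prop_value} gives
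\[
V(b\pm r\one)=V(b)\mp\big(c\beta^T+\Phi_T^\pm(z(b))\big).
\]
The lemma follows. \eop

\textit{Proof of Lemma \ref{lem_points}.}
(i) For $k\geq1$, consider all triples $(n,y,T)$ such that $y$ is an $n$-jump, $T\geq k$ and $\delta_n/(n+1)>k\epsilon_T$. Let $G_k^-$ be the union of the intervals $(y,y+c\beta^T)$ over these triples, and $G_k^+$ the union of the intervals $(y-c\beta^T,y)$, both intersected with $(0,Z)$. Every jump occurs in some triple, since $\epsilon_T\to0$. Hence both sets are open and dense in $(0,Z)$.

Put $G:=\bigcap_k(G_k^-\cap G_k^+)$, and let $z\in G$. For each large $k$, there are $T\geq k$ and a jump $y$ of size greater than $k\epsilon_T$ with $0<z-c\beta^T<y<z$. Hence $\Phi_T^-(z)>k\epsilon_T$. The same argument with $z<y<z+c\beta^T$ applies to $\Phi_T^+(z)$.

(ii) Put $\ell_0:=|I|$. Choose $n_1<n_2<\cdots$ growing so fast that $\tau_k:=w_{n_k}$ and $\ell_k:=\tau_k^{1/\alpha}$ satisfy
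\[
2\ell_k\leq\tau_k<1,\qquad\tau_k^{1/k}\leq\ell_{k-1}/10.
\]
We construct closed intervals of level $k$, each of length $\ell_k$, starting from $I$ at level $0$. In each interval of level $k-1$, place $m_k:=\lfloor\ell_{k-1}/(5\tau_k)\rfloor$ consecutive blocks of length $5\tau_k$. By Lemma \ref{lem_knapsack}(ii), the middle fifth of each block contains an $n_k$-jump $y$. From that block keep
\[
[y,\,y+\ell_k]\ \text{ if $k$ is odd},\qquad[y-2\ell_k,\,y-\ell_k]\ \text{ if $k$ is even}.
\]
Each kept interval lies in the middle three fifths of its block. So distinct intervals of level $k$ are at least $2\tau_k$ apart.

Let $\mu$ give mass $(m_1\cdots m_k)^{-1}$ to each interval of level $k$. We have
\[
m_k\geq\frac{\ell_{k-1}}{10\tau_k}\geq\tau_k^{-(1-1/k)},
\]
so this mass is at most $\ell_k^{a_k}$, where $a_k:=\alpha(1-1/k)$.

Let $J$ be an interval with $\ell_k\leq|J|<\ell_{k-1}$ and $k\geq2$. If $|J|<\tau_k$, then $J$ meets at most one interval of level $k$, and $\mu(J)\leq\ell_k^{a_k}\leq|J|^{a_{k-1}}$. Otherwise $J$ meets at most $1+|J|/(2\tau_k)\leq2|J|/\tau_k$ of them, and
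\[
\mu(J)\leq\frac{2|J|}{\tau_k}\cdot\frac{10\tau_k}{\ell_{k-1}}\cdot\ell_{k-1}^{a_{k-1}}=20\,\frac{|J|}{\ell_{k-1}}\,\ell_{k-1}^{a_{k-1}}\leq20|J|^{a_{k-1}}.
\]
Since $a_k\uparrow\alpha$, the first property follows.

A point $z$ in the support of $\mu$ lies in an interval of every level. Let $y$ be the $n_k$-jump that defines its interval of level $k$, and let $T_k$ be the largest integer with $c\beta^{T_k}>2\ell_k$. For odd $k$ we have $z-c\beta^{T_k}<y\leq z$, and for even $k$ we have $z<y<z+c\beta^{T_k}$. Thus $\Phi_{T_k}^-(z)$ for large odd $k$, and $\Phi_{T_k}^+(z)$ for large even $k$, are at least
\[
\frac{\delta_{n_k}}{n_k+1}=\frac{\tau_k}{n_k(n_k+1)}.
\]
By Lemma \ref{lem_weights}, $\log\tau_k\sim-n_k\log B$. The logarithm of the displayed quantity is therefore asymptotic to $\log\tau_k=\alpha\log\ell_k\sim\alpha T_k\log\beta$. This proves the second property. \eop

\section{Proofs for Results from Subsection \ref{ssec_tame}}\label{appC}

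\textit{Proof of Lemma \ref{lem_mix}.}
Put $\Gamma_t(s,a):=1$ if $\hat M=0$, and $\Gamma_t(s,a):=e^{\gamma\beta^tC_1(s,a)}$ if $N=\hat M=1$. For a policy $\pi=\{d_t\}$, define
\[
\nu_t^\pi(s):=\E^\pi\Big[1_{\{X_t=s\}}\prod_{\tau<t}\Gamma_\tau(X_\tau,A_\tau)\Big].
\]
Then $K_0^{-1}\Prob^\pi(X_t=s)\leq\nu_t^\pi(s)\leq K_0\Prob^\pi(X_t=s)$, and
\begin{equation}\label{eq_flow}
\nu_{t+1}^\pi(s')=\sum_{s,a}\nu_t^\pi(s)d_t(a|s)\Gamma_t(s,a)p(s'|s,a).
\end{equation}
If $\hat M=0$, then $g_i(\pi)=\sum_{t,s,a}\beta^t\nu_t^\pi(s)d_t(a|s)C_i(s,a)$. If $N=\hat M=1$, then $g_1(\pi)=\lim_t\sum_s\nu_t^\pi(s)$.

Write $\pi^\circ=\{d_t^\circ\}$ and $\nu_t^\lambda:=(1-\lambda)\nu_t^\pi+\lambda\nu_t^{\pi^\circ}$. Define $\pi^\lambda=\{d_t^\lambda\}$ by
\[
\nu_t^\lambda(s)d_t^\lambda(a|s)=(1-\lambda)\nu_t^\pi(s)d_t(a|s)+\lambda\nu_t^{\pi^\circ}(s)d_t^\circ(a|s),
\]
with an arbitrary choice where $\nu_t^\lambda(s)=0$. Induction using \eqref{eq_flow} gives $\nu_t^{\pi^\lambda}=\nu_t^\lambda$, and the formula for $g(\pi^\lambda)$ follows. The definition also gives
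\[
\nu_t^\lambda(s)\big(d_t^\lambda(a|s)-d_t(a|s)\big)=\lambda\nu_t^{\pi^\circ}(s)\big(d_t^\circ(a|s)-d_t(a|s)\big),
\]
and therefore
\begin{equation}\label{eq_tv}
\E^{\pi^\lambda}\Big[\sum_a\big|d_t^\lambda(a|X_t)-d_t(a|X_t)\big|\Big]\leq2\lambda K_0\sum_s\nu_t^{\pi^\circ}(s)\leq2\lambda K_0^2.
\end{equation}

Let $\pi^{(t)}$ follow $\pi^\lambda$ before epoch $t$, and $\pi$ from then on. Let $Q_t(s,a)$ be the expectation of $\exp(\gamma\sum_{\tau\geq t}\beta^\tau R(X_\tau,A_\tau))$ when action $a$ is taken in state $s$ at epoch $t$ and $\pi$ is followed afterwards. By \eqref{eq_KT}, $|Q_t-1|\leq(K_0-1)\beta^t$. The differences $d_t^\lambda(a|s)-d_t(a|s)$ sum to zero over $a$, so $f(\pi^{(t+1)})-f(\pi^{(t)})$ equals
\[
\E^{\pi^\lambda}\Big[e^{\gamma\sum_{\tau<t}\beta^\tau R(X_\tau,A_\tau)}\sum_a\big(d_t^\lambda(a|X_t)-d_t(a|X_t)\big)\big(Q_t(X_t,a)-1\big)\Big].
\]
By \eqref{eq_tv}, its absolute value is at most $2\lambda K_0^3(K_0-1)\beta^t$. Since $\pi^{(0)}=\pi$ and $f(\pi^{(t)})\to f(\pi^\lambda)$, summing over $t$ completes the proof. \eop

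\end{document}
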